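# Minimal Perturbation Topological Prediction Is NP-Complete in Three Dimensions and Undecidable in Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Freedman and Lampert proposed to control the topology of a segmentation by changing its unary potentials as little as possible in the maximum norm. They solved the planar problem without pairwise terms and anticipated an extension to volumes. We determine the complexity of that extension, for unary energies and piecewise linear perturbations on arbitrarily fine subdivisions. In three dimensions, meeting given bounds on the Betti numbers is NP-complete. Membership in NP holds even though solutions can require superpolynomially many simplices. If no handles are allowed, the problem also lies in co-NP. In four dimensions it is undecidable as soon as the first or second Betti number is bounded, and polynomial otherwise. In the plane we show, non-constructively, that the optimal value is computable in polynomial time for every fixed topological property.

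## 1. Introduction

This work concerns the computational cost of giving a segmentation a prescribed topology. The need is greatest outside the plane. A cortical surface should be a sphere, a vessel tree should have no loops, and a sequence of heart scans is a four-dimensional image.

Minimizing an energy under such constraints is NP-hard already for planar images. Chen, Freedman and Lampert [6] therefore introduced *minimal perturbation topological prediction* (MPTP), which seeks the nearest unary potential whose unconstrained minimizer has the desired topology. For the maximum norm and unary energies, their algorithm TopoSimp bounds the numbers of components and holes optimally, by removing the least robust ones. They expected the available tools to suffice in $\mathbb R^3$, and asked which other properties suit the method.

We work in the continuous setting of TopoSimp, where a perturbation need not respect the input mesh. This matters, because on a fixed mesh a problem can be hard merely for lack of room. It also makes the search space infinite, so that even decidability needs proof.

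For unary energies and the maximum norm, our contributions are the following:

1) In three dimensions, MPTP with Betti number constraints is NP-complete, and its handle-free case is in NP ∩ co-NP.

2) In four dimensions, each fixed Betti number constraint is either polynomial or undecidable, and we say which.

3) In the plane, the optimal value is computable in polynomial time for every fixed topological property.

The upper bound in 1) rests on a fact of independent interest. In a triangulated submanifold of $S^3$, the least total genus in a mod 2 homology class is attained by a disjoint union of fundamental normal surfaces.

### 1.1. Related Work

Bendich et al. [4] compute the robustness of individual features, on which [6] builds. Bauer et al. [3] simplify functions on surfaces optimally.

Attali et al. [2] is the closest work. They prove it NP-complete to decide whether some complex between two given complexes in $\mathbb R^3$ realizes the persistent homology of the pair. They deduce hardness of simplifying level and sublevel sets and of realizing well groups. Their solutions are confined to a given complex, whereas ours range over an open set. The difference is substantial: without handles, the confined problem is NP-hard (Section 4.1), while ours is in co-NP. We borrow from them the device of a cycle that must be filled by one of two discs. Zeng et al. [17] give a practical method on voxel grids.

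Hass et al. [10] and Agol et al. [1] use normal surfaces to place unknot recognition and knot genus in NP. Lackenby [14] certifies knottedness and the Thurston norm. These methods control the Euler characteristic. The total genus of a closed surface also depends on its number of components, which cutting and pasting can change. We handle this by combining the fold argument of Jaco and Oertel [12] with the exchange graphs of matroid theory [16].

Finally, Franek and Krčál [9] prove undecidability results for robust zeros of vector-valued maps. Our undecidability result concerns a single real function.

## 2. Minimal Perturbation in Any Dimension

Fix $d\ge2$ and a box $\Omega\subset\mathbb R^d\subset S^d$. The input is a rational triangulation of $\Omega$ with $n$ simplices and a potential $\varphi$ that is linear on each simplex, with rational vertex values. We assume that the image is framed by background: $\varphi=C:=\|\varphi\|_\infty>0$ on $\partial\Omega$.

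A *perturbation* is any piecewise linear (PL) function $\hat\varphi$ on $\Omega$ that is positive on $\partial\Omega$. Its *object* $O(\hat\varphi)=\{\hat\varphi\le0\}$ minimizes the unary energy $X\mapsto\int_X\hat\varphi$.

### 2.1. Topological properties and main results

A *topological property* TP is a nonempty class of compact polyhedra in $\operatorname{int}\Omega$ that is invariant under PL homeomorphisms of $\Omega$ fixing $\partial\Omega$.

The main example comes from a *budget* $\beta=(\beta_0,\dots,\beta_{d-1})$, with entries in $\mathbb N\cup\{\infty\}$ and $\beta_0\ge1$. It requires the rational Betti numbers to satisfy $b_i(X)\le\beta_i$. For $d=3$ these count components, handles and cavities.

**Problem 1 (MPTP).** Compute
$$\rho(\varphi)=\inf\{\|\hat\varphi-\varphi\|_\infty : O(\hat\varphi)\in \mathrm{TP}\}.$$
The decision version asks whether $\rho(\varphi)<\varepsilon$ for a given rational $\varepsilon$.

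For $0<\varepsilon\le C$ put
$$L_\varepsilon=\{\varphi\le-\varepsilon\},\qquad U_\varepsilon=\{\varphi<\varepsilon\},\qquad W_\varepsilon=S^d\setminus U_\varepsilon .$$
Let $r_i(\varepsilon)$ be the rank of $H_i(L_\varepsilon;\mathbb Q)\to H_i(U_\varepsilon;\mathbb Q)$, the number of robust features. Every set between $L_\varepsilon$ and $U_\varepsilon$ has $b_i\ge r_i(\varepsilon)$. The optimality theorem of [6] says that in the plane these bounds can be attained together.

**Theorem 1 (Volumes).** *Let $d=3$.*

*(a) With the budget as part of the input, the decision problem is NP-complete. It is NP-hard to distinguish $\rho=0$ from $\rho=C$, even if $r_i(\varepsilon)\le\beta_i$ for all $i$ and $\varepsilon$.*

*(b) For budgets with $\beta_1=0$, the decision problem is in NP ∩ co-NP.*

*(c) For each fixed budget with $\beta_1<\infty$, unknot recognition reduces to it in polynomial time.*

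*(d) There are $c>0$ and arbitrarily large inputs with $\rho=0$ for the budget $(1,0,0)$, on which every perturbation with $\|\hat\varphi-\varphi\|_\infty<C$ and $b_1(O(\hat\varphi))=0$ needs at least $2^{n^c}$ simplices.*

**Theorem 2 (Higher dimensions).** *Fix $d\ge4$ and a budget. If $\beta_1$ or $\beta_{d-2}$ is finite, no algorithm distinguishes $\rho=0$ from $\rho=C$. If $\beta_1=\dots=\beta_{d-2}=\infty$, then $\rho$ is computable in polynomial time. For $d=4$ these cases are exhaustive.*

**Theorem 3 (The plane).** *Let $d=2$. For every topological property there exists a polynomial-time algorithm that computes $\rho$.*

### 2.2. From potentials to sets

Call a compact polyhedron $X$ *$\varepsilon$-feasible* if $L_\varepsilon\subset\operatorname{int}X$ and $X\subset U_\varepsilon$. The *critical values* are $0$ and the numbers $|\varphi(v)|$ for vertices $v$. The other numbers in $(0,C)$ are *regular*.

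**Lemma 1.** *For $0<\varepsilon\le C$, we have $\rho<\varepsilon$ if and only if some $\varepsilon$-feasible set lies in TP. Moreover, $\rho$ is a critical value.*

*Proof.* If $\|\hat\varphi-\varphi\|_\infty<\varepsilon$, then $O(\hat\varphi)$ is feasible. Conversely, let $X$ be feasible. By compactness there is $\delta\in(0,\varepsilon)$ with $\varphi<\delta$ on $X$ and $\varphi>-\delta$ off $X$. Take a PL function $\psi\ge0$ with zero set $X$. The pointwise median of $\varphi-\delta$, $\psi$ and $\varphi+\delta$ is within $\delta$ of $\varphi$ and has object $X$.

Small multiples of such a $\psi$, for any $X\in\mathrm{TP}$, show that $\rho\le C$. Suppose $\rho$ is regular, and choose $\varepsilon<\rho<\varepsilon'$ in the same gap between critical values. Cutting the triangulation along the levels $\pm\varepsilon$ or $\pm\varepsilon'$ gives isomorphic cell complexes. So a PL homeomorphism fixing $\partial\Omega$ takes $\varepsilon'$-feasible sets to $\varepsilon$-feasible sets. This gives $\rho<\varepsilon$, a contradiction. ∎

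It therefore suffices to test one regular value in each gap. For budgets, the condition $L_\varepsilon\subset X$ is enough, since $X$ can be replaced by a regular neighborhood.

**Corollary 1.** *Let $A,B$ be disjoint subcomplexes of a triangulation of $\Omega$, with $\partial\Omega\subset B$. On the barycentric subdivision, let $\varphi_{A,B}$ be $-1$ at vertices in $A$, $+1$ at vertices in $B$, and $0$ at the others. Then $\rho(\varphi_{A,B})=0$ if some compact polyhedron $X$ with $A\subset X\subset\Omega\setminus B$ meets the budget. Otherwise $\rho(\varphi_{A,B})=1$.*

*Proof.* The critical values are $0$ and $1$, and $L_1=A$, $U_1=\Omega\setminus B$. ∎

## 3. The Algorithms

Fix a regular $\varepsilon$ and drop it from the notation. The *band* $M=\{|\varphi|\le\varepsilon\}$ is a compact PL $d$-manifold. A *filling* is a feasible set that is a $d$-manifold with locally flat boundary. Every feasible set has a regular neighborhood that is a filling.

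### 3.1. Components and cavities

For a closed surface $F\subset S^3$, let $|F|$ be its number of components and $g(F)=|F|-\chi(F)/2$ its total genus. For $d=3$, Alexander duality gives $b_1(X)=g(\partial X)$ for every filling $X$.

**Lemma 2.** *Every filling can be changed into one with $b_0=r_0$ and $b_{d-1}=r_{d-1}$. For $d=3$ this does not increase $b_1$.*

*Proof.* Treat each component $N$ of $M$ in turn. If $\partial N\subset L$, add $N$ to $X$. If $\partial N\subset W$, remove $N$ from $X$. Both steps only delete components of $\partial X$.

Otherwise, while $\partial X\cap N$ is disconnected, join two of its components by an arc in $\operatorname{int}N$ whose interior misses $\partial X$. Add or drill out a thin tube along the arc. This forms a connected sum, which preserves total genus when $d=3$. In the end $\partial X\cap N$ is connected, hence so are $N\cap X$ and $N\setminus X$.

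Now $X$ has exactly one component in each component of $U$ that meets $L$, and no others. So $b_0=r_0$. Likewise, the components of $S^d\setminus X$ correspond to the components of $S^d\setminus L$ that meet $W$. By Alexander duality, $b_{d-1}=r_{d-1}$. ∎

The numbers $r_0$ and $r_{d-1}$ are found by graph search. This proves the polynomial case of Theorem 2.

Now let $d=3$. A closed surface $F\subset\operatorname{int}M$ bounds a filling exactly when $[F]=[\partial L]$ in $H_2(M;\mathbb Z_2)$. Indeed, both conditions say that the bounded mod 2 chain with boundary $F$ agrees with $L$ outside $M$. Call such an $F$, possibly empty, a *separator*, and let $\gamma$ be the least total genus of a separator. Lemmas 1 and 2 give
$$\rho<\varepsilon\iff r_0\le\beta_0,\quad \gamma\le\beta_1,\quad r_2\le\beta_2. \tag{1}$$

### 3.2. Handles

Triangulate $M$ with $t=O(n)$ tetrahedra. The *weight* of a surface in general position is its number of intersections with edges. A *fold* is an arc of its intersection with a triangle that has both ends on one edge. We use the following standard facts.

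* **Normalization** [12, 15]. Isotopies, surgeries along discs, and deletions of spheres inside tetrahedra turn any closed surface into a normal one. They preserve the mod 2 class and increase neither total genus nor weight. If there is a fold, the weight decreases.
* **Sums** [12, 15]. A normal surface is determined by a vector in $\mathbb N^{7t}$. Suppose $F=F_1+F_2$ as vectors. Then $F_1,F_2$ can be made transverse, meeting triangles in straight segments, so that every double curve meets a triangle and misses the edges. Each double curve has two resolutions. The *regular* one never joins two half-segments that lead to the same edge. Resolving every curve regularly gives $F$.
* **Size** [10]. A normal surface is *fundamental* if it is not a sum of two nonempty ones. Its coordinates are then at most $t2^{7t+2}$.
* **Counting** [1]. The number of components of a normal surface is computable in time polynomial in $t$ and the logarithm of its weight.

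We also need a combinatorial lemma. The *rank* of a set of edges in a graph is the size of a largest forest in it.

**Lemma 3.** *Let $\Gamma_b,\Gamma_w$ be loopless multigraphs with the same finite nonempty edge set $D$. Then*
$$f(S)=\operatorname{rk}_b(S)+\operatorname{rk}_w(D\setminus S)$$
*has at least two maximizers $S\subseteq D$.*

*Proof.* Suppose $S$ is the only maximizer, and put $T=D\setminus S$. Moving any $e\in S$ to $T$ must lower $\operatorname{rk}_b(S)$ and leave $\operatorname{rk}_w(T)$ unchanged. So $S$ is a forest in $\Gamma_b$, and $T$ spans $S$ in $\Gamma_w$. Symmetrically, $T$ is a forest in $\Gamma_w$, and $S$ spans $T$ in $\Gamma_b$.

Define a digraph on $D$. Each $e\in S$ points to the other edges of the unique $\Gamma_w$-cycle in $T+e$. Each $e\in T$ points to the other edges of the unique $\Gamma_b$-cycle in $S+e$. As there are no loops, every element has an outgoing arc.

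Let $Z$ be a shortest directed cycle. It alternates between $S$ and $T$ and has no chord. Thus the $\Gamma_w$-cycle of $e\in Z\cap S$ meets $Z\cap T$ only in the successor of $e$. That successor is therefore spanned by $T\triangle Z$, and so $\operatorname{rk}_w(T\triangle Z)\ge\operatorname{rk}_w(T)$. Similarly $\operatorname{rk}_b(S\triangle Z)\ge\operatorname{rk}_b(S)$. Hence $S\triangle Z$ is a second maximizer. ∎

**Theorem 4.** *Let $M\subset S^3$ be a compact 3-manifold triangulated with $t$ tetrahedra. In every class of $H_2(M;\mathbb Z_2)$, the least total genus is attained by a disjoint union of at most $4t$ fundamental normal surfaces.*

*Proof.* Choose a representative $F$ of least total genus and, subject to that, of least weight. We may assume it is normal. The classes of its components are linearly independent, since a null-homologous subfamily could be deleted. So $|F|\le4t$.

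We claim that whenever $F=F_1+F_2$, the summands, positioned as above, are disjoint. Suppose that their set $D$ of double curves is nonempty.

Each $F_j$ defines a coloring $x_j:S^3\setminus F_j\to\{0,1\}$ that changes across $F_j$. Call a component of $S^3\setminus(F_1\cup F_2)$ black if $x_1=x_2$ on it, and white otherwise. The four quadrants along a double curve carry four different values of $(x_1,x_2)$. The curve therefore joins two distinct black regions and two distinct white regions. This defines loopless graphs $\Gamma_b,\Gamma_w$ with edge set $D$.

For $S\subseteq D$, let $F_S$ be the resolution that merges the black quadrants along curves in $S$ and the white quadrants along the others. Every $F_S$ has the same mod 2 class, weight and Euler characteristic as $F$. A closed surface in $S^3$ with $k$ components has $k+1$ complementary regions. Counting black and white regions gives
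$$g(F_S)=\text{const}-\operatorname{rk}_b(S)-\operatorname{rk}_w(D\setminus S).$$
The regular resolution minimizes this expression. By Lemma 3, so does some other resolution $F_S$.

We check that $F_S$ has a fold. Let an irregularly resolved curve cross a triangle at $x$. The resolution joins two half-segments that lead to the same side $pq$. No segment that misses $pq$ can enter the triangle $pxq$. It would cross both half-segments, although it belongs to the same embedded surface as one of them. Each of the other segments starting on $pq$ crosses the broken line $pxq$ once. After the resolution, the endpoints on $pq$ thus outnumber the crossings of this broken line by two, and some arc returns to $pq$.

Normalizing $F_S$ now contradicts the choice of $F$. This proves the claim.

Suppose finally that a component $P$ of $F$ is a sum $P_1+P_2$ of nonempty surfaces. Apply the claim to $F=P_j+(F-P_j)$. It shows that each $P_j$ is a union of components of $F$. These differ from $P$, since their weights are smaller. Then $[P]=[P_1]+[P_2]$ contradicts linear independence. ∎

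*Proof of membership in NP.* By (1), we need to certify $\gamma\le\beta_1$. The certificate is the vector of the separator from Theorem 4, which has polynomially many bits. The verifier checks that it describes a closed normal surface $F$. This surface is a separator exactly when its edge weights, taken mod 2, are the coboundary of a vertex labeling that is $1$ on $\partial L$ and $0$ on $\partial W$. Finally, $\chi(F)$ is linear in the vector and $|F|$ is computed by [1], which gives $g(F)$. ∎

Trying all certificates computes $\rho$ exactly in time $2^{n^{O(1)}}$, up to a polynomial factor in the input length.

**Intuition.** Two intersecting surfaces can be reconnected in many ways, and only one of them is normal. In $S^3$, the best way for the genus is never unique. So one best way has a fold and can be made smaller.

### 3.3. Certifying that handles are unavoidable

Lackenby [14] proves that irreducibility is in NP for triangulated compact orientable 3-manifolds with $b_1>0$ whose boundary is empty or consists of tori.

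*Proof of Theorem 1(b).* By (1), it remains to certify $\gamma>0$. This means that some component $N$ of $M$ has no separator made of spheres.

Let $Z_1,\dots,Z_m$ be the closures of the components of $S^3\setminus N$. Each has connected boundary. Color $Z_j$ according to whether its boundary lies in $L$ or in $W$. For $I\subseteq\{1,\dots,m\}$, let $N_I$ be the closure of $S^3\setminus\bigcup_{j\in I}Z_j$. Call $I$ *mixed* if it contains both colors.

Suppose $N_I$ is reducible for every mixed $I$. We show by induction on $|I|$ that the two colors can be separated in $N_I$, in the mod 2 sense, by disjoint spheres. If $I$ is not mixed, take no spheres. Otherwise a reducing sphere $\Sigma$ divides $S^3$ into two balls and $I$ into nonempty parts $I_1,I_2$. Take sphere systems for the two parts, and isotope each off the ball containing the other part. Their union, together with $\Sigma$ if the parity requires it, works for $I$.

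Hence, if $\gamma>0$, some mixed $N_I$ is irreducible. It has at least two boundary components, so none is a sphere. Thus $b_1(N_I)>0$, and $N_I$ is aspherical by the sphere theorem.

We close it up by reflections. The barycentric subdivision of $\partial N_I$ is a flag complex whose vertices are colored $0,1,2$ by dimension. Let $P_k$ be the union of the cells dual to the vertices of color $k$, and put
$$Q=(N_I\times\mathbb Z_2^3)\,/\,\big((x,h)\sim(x,h+e_k)\text{ for }x\in P_k\big).$$
This is a closed orientable 3-manifold with a triangulation of polynomial size, and it retracts onto $N_I$. Davis's reflection construction [7] shows that $Q$ is aspherical when $N_I$ is. So $Q$ is irreducible, by the Poincaré conjecture, and $b_1(Q)>0$.

The certificate consists of $N$, a mixed $I$, and Lackenby's certificate for $Q$. It is sound: if $Q$ is irreducible, then $\pi_2(Q)=0$, and so $\pi_2(N_I)=0$. No sphere in $N\subset N_I$ then separates two of the sets $Z_j$ with $j\in I$. Hence $\gamma>0$. ∎

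### 3.4. Arbitrary properties in the plane

*Proof of Theorem 3.* The curves $\varphi=\pm\varepsilon$ cut $\Omega$ into regions. Label these *foreground* (in $L$), *background* (in $W$) or *free*, and call the first two kinds *forced*. Nesting makes the regions into a rooted tree $\tau$ in which forced and free nodes alternate. The root is the background region containing $\partial\Omega$, and we give it a label of its own.

The labeled tree determines the curve system up to a PL homeomorphism fixing $\partial\Omega$. So it determines whether a feasible set in TP exists. If one does, call $\tau$ *solvable*. The one-node tree is a single case, which we treat separately.

Write $\tau\preceq\tau'$ if some injection $v\mapsto v'$ preserves labels and nearest common ancestors. We claim that if $\tau\preceq\tau'$ and $\tau'$ is solvable, then so is $\tau$.

Start from a curve system for $\tau'$. For each forced node $v$ of $\tau$, choose a region $R_v$ inside the region of $v'$ as follows. If $v$ is a leaf, take a small disc. Otherwise the images of the children of $v$ lie in distinct holes of that region. Remove thin channels that join each remaining hole to one of these. The regions $R_v$, with the rest of $\Omega$ declared free, form a system with tree $\tau$. Its forced sets are contained in the original ones, so the same solution is feasible. This proves the claim.

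Kruskal's theorem [13] states that $\preceq$ is a well-quasi-order on finite rooted trees with labels from a finite set. Hence there are finitely many minimal unsolvable trees. By the claim, a tree is unsolvable exactly when it contains one of them. Each of these fixed trees can be searched for by brute force in polynomial time. ∎

## 4. Lower Bounds

### 4.1. NP-hardness in three dimensions

A surface can escape an obstacle by growing a tube around it. Our construction attaches rings to the obstacles, so that any such escape costs a handle.

*Proof of hardness in Theorem 1(a).* Given a 3-SAT formula, form a multigraph $\Gamma$ with a pair of vertices $\mathsf T_o,\mathsf F_o$ for each literal occurrence $o$. Put a triangle on the three $\mathsf F$-vertices of each clause. Join $\mathsf T_o$ and $\mathsf T_{o'}$ by two parallel edges whenever $o,o'$ are complementary. The formula is satisfiable exactly when one vertex can be chosen from each pair so that the chosen vertices induce a forest.

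**Construction.** Take disjoint, unnested 2-spheres $\Sigma_o\subset\operatorname{int}\Omega$. An equator divides $\Sigma_o$ into hemispheres, named $\mathsf T_o$ and $\mathsf F_o$.

For each edge $uv$ of $\Gamma$, take an arc that starts inside one sphere, leaves through hemisphere $u$, enters through hemisphere $v$, and ends inside the second sphere. It meets the spheres transversally, and only at these two *crossing points*. Attach three small circles, the *rings*, to the arc: one at each end and one between the crossing points. The rings miss the spheres. The arc with its rings is a *needle*. Needles miss each other and the equators.

Let $A$ be the union of the equators and needles, and let $K$ be $A$ together with the spheres. Both can be drawn as subcomplexes of a triangulated cubical grid of polynomial size. Let $B$ consist of the simplices of the barycentric subdivision that miss $K$. Then $U=\Omega\setminus B$ deformation retracts to $K$.

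Let $r$ be the number of rings, and take the budget $(\infty,r,\infty)$. The rings are independent in $H_1(U;\mathbb Q)$ and the equators vanish there. So $r_1(\varepsilon)=r$ for $\varphi_{A,B}$ and all $\varepsilon$. By Corollary 1, it suffices to show that the formula is satisfiable if and only if some compact polyhedron $X$ with $A\subset X\subset U$ has $b_1(X)\le r$.

If the chosen vertices induce a forest, the union of $A$ and the chosen hemispheres has $b_1=r$.

**Passing to a cover.** Conversely, let $b_1(X)\le r$. Then the rings form a basis of $H_1(X;\mathbb Q)$, and every equator bounds a rational 2-chain in $X$.

Let $Y$ be a component of $X$. Let $p:\tilde U\to U$ be the connected cover, of the component of $U$ containing $Y$, that corresponds to the image of $\pi_1(Y)$. Then $Y$ lifts homeomorphically to a set $\tilde Y$, and $H_1(\tilde Y)\to H_1(\tilde U)$ is onto. Collapsing each lifted sphere of $p^{-1}(K)$ to a point gives a graph $\Lambda$ with the same first homology as $\tilde U$. We record two facts.

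(i) The only simple cycles of $\Lambda$ are the rings in $\tilde Y$. Indeed, these edge-disjoint cycles span $H_1(\Lambda;\mathbb Q)$.

(ii) Each component of $p^{-1}(A)$ lies in $\tilde Y$ or misses it. Indeed, a component of $A$ that meets $Y$ lies in $Y$, and its lift in $\tilde Y$ is a whole component of its preimage.

**Choosing hemispheres.** Let $c\subset Y$ be an equator. Let $\tilde c$ be its lift in $\tilde Y$, and let $\tilde\Sigma$ be the lifted sphere through $\tilde c$, with hemispheres $H^+$ and $H^-$. We claim that one hemisphere has all its crossing points in $\tilde Y$.

Otherwise, take crossing points $q^\pm\in H^\pm$ outside $\tilde Y$. The point $q^+$ lies on a lifted subarc that joins an end ring to a middle ring. By (ii), the lifts of these two rings miss $\tilde Y$. By (i), they are lines and not circles. Extend the subarc by a ray of each. This gives a properly embedded line $\lambda^+$ in the oriented 3-manifold $\tilde U$. It misses $\tilde Y$ and meets the lifted spheres only at $q^+$. Construct $\lambda^-$ in the same way.

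Orient $H^\pm$ as parts of $\tilde\Sigma$, and orient the lines so that $\lambda^\pm\cdot\tilde\Sigma=1$. Let $z$ be a rational 2-chain in $\tilde Y$ with $\partial z=\partial H^+$. The lifted spheres span $H_2(\tilde U;\mathbb Q)$, so
$$[z-H^+]=a[\tilde\Sigma]+(\text{a combination of other lifted spheres}).$$
Intersecting with $\lambda^+$ gives $a=-1$. Intersecting with $\lambda^-$ gives $a=0$. This contradiction proves the claim.

Choose such a hemisphere for every equator, using the component of $X$ that contains it. Suppose the chosen vertices contain a cycle of $\Gamma$. Each needle of the cycle lies in the same component of $X$ as the equators of its two spheres. So all these needles and equators lie in one component $Y$. By the choice of hemispheres, the lift in $\tilde Y$ of each of these needles meets both of the corresponding spheres $\tilde\Sigma$. The cycle thus lifts to a simple cycle of $\Lambda$ that is not a ring, contrary to (i). ∎

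**Remark.** Delete the rings and require $X$ to be a subcomplex of $K$ with $A\subset X$ and $b_1(X)=0$. Then $X$ must contain a hemisphere of each sphere, and these must induce a forest. So the confined handle-free problem is NP-hard. By Theorem 1(b), this hardness disappears when $X$ may use a neighborhood of $K$, unless NP = co-NP.

### 4.2. Knots and the size of solutions

*Proof of Theorem 1(c).* Let $k=\beta_1$. From a knot diagram, construct a polygonal knot $\kappa$ and a parallel copy $\kappa'$ with linking number zero. They cobound an annulus $R$. In a separate ball, place $k$ Hopf links that are split from each other. Let $A$ consist of $\kappa$ and one component of each Hopf link. Let $B$ consist of $\kappa'$, the other components, and $\partial\Omega$. A triangulation containing all these sets can be built in polynomial time.

If $\kappa$ is unknotted, it bounds a disc that misses the other curves. Join the disc to the $k$ other circles of $A$ by arcs. The result has Betti numbers $(1,k,0)$.

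Conversely, a solution yields a surface $F$ with $g(F)\le k$ that separates $A$ from $B$. Surger $F$ along innermost discs in the boundary of the ball until it misses that boundary. The part of $F$ inside the ball separates $k$ circles from their linked partners, so it has total genus at least $k$. The outer part therefore consists of spheres, one of which separates $\kappa$ from $\kappa'$. The longitude of $\kappa$ is then null-homotopic in the knot complement, and $\kappa$ is unknotted by Dehn's lemma. ∎

*Proof of Theorem 1(d).* Hass, Snoeyink and Thurston [11] construct unknotted polygons $\kappa$ with $O(m)$ edges for which every embedded PL spanning disc has at least $2^{m-1}$ triangles. Apply the construction above with $k=0$. Then $n=m^{O(1)}$ and $\rho=0$.

Let $\hat\varphi$ be linear on $s$ simplices, with $\|\hat\varphi-\varphi\|_\infty<1$ and $b_1(O(\hat\varphi))=0$. A small positive level set of $\hat\varphi$ consists of spheres and has $O(s)$ triangles. One sphere $\Sigma$ separates $\kappa$ from $\kappa'$. Make it transverse to $R$.

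Some circle of $\Sigma\cap R$ is essential in $R$. Among these, take one that is innermost on $\Sigma$, bounding a disc $\Delta\subset\Sigma$. Let $R'$ be the subannulus between $\kappa$ and $\partial\Delta$. Every other circle of $\Delta\cap R'$ bounds a disc in $R'$. Remove these circles, innermost in $R'$ first, by replacing subdiscs of $\Delta$ with parallel copies of subdiscs of $R'$. Adding $R'$ gives an embedded disc spanning $\kappa$.

To count its triangles, take a triangulation of size $(sm)^{O(1)}$ in which $\Sigma$ and $R$ are full subcomplexes. The parallel copies can be taken in level sets of a simplexwise linear function that vanishes on $R$. There are $(sm)^{O(1)}$ copies, each of size $(sm)^{O(1)}$. Hence $s\ge2^{\Omega(m)}$. ∎

### 4.3. Undecidability in four dimensions

Bludov and Glass [5] construct a finitely presented group $G$ with a two-sided invariant total order and unsolvable word problem. Every nontrivial finitely generated subgroup of $G$ maps onto $\mathbb Z$, since its quotient by its largest proper convex subgroup embeds in $\mathbb R$. We also use that every finite 2-complex is homotopy equivalent to a compact polyhedron in $\mathbb R^4$ [8].

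*Proof of undecidability in Theorem 2.* Suppose first that $k=\beta_1$ is finite, and let $\mathbb F_k$ be the free group of rank $k$. Taking a regular neighborhood, fix a compact connected PL $d$-manifold $V\subset\operatorname{int}\Omega$ with $\pi_1(V)=G*\mathbb F_k$.

Given a word $w$ in the generators of $G$, compute disjoint simple loops $a_0,\dots,a_k$ in $\operatorname{int}V$ that represent $w$ and the free generators. Let $A$ be their union and let $B=\Omega\setminus\operatorname{int}V$.

Suppose $w=1$. In dimension at least four, homotopic embeddings of a union of circles are ambient isotopic. So $a_0$ lies in a ball in $\operatorname{int}V$ that misses the other loops. Joining this ball to those loops by arcs gives a set homotopy equivalent to a wedge of $k$ circles. It meets the budget.

Suppose $w\ne1$, and let $X$ be a compact polyhedron with $A\subset X\subset\operatorname{int}V$. Let $Y$ be the component containing $a_0$, and suppose it contains $j$ of the other loops. Let $H$ be the image of $\pi_1(Y)$ in $G*\mathbb F_k$.

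By the Kurosh subgroup theorem, $H$ has a nontrivial free factor $H_0$ that lies in a conjugate of $G$. As a retract of $H$, it is finitely generated, so it maps onto $\mathbb Z$. This map extends to $H$. The exponent sums of the $j$ free generators are independent on $H$ and vanish on $H_0$. Hence $b_1(Y)\ge j+1$. The other components contribute at least $k-j$, so $b_1(X)>k$.

By Corollary 1, $\rho=0$ if $w=1$, and $\rho=1$ otherwise.

If instead $k=\beta_{d-2}$ is finite, exchange foreground and background. Position $V$ in $S^d$ so that its interior contains the ball $S^d\setminus\operatorname{int}\Omega$, and choose the loops in $\operatorname{int}\Omega$. Put $A=S^d\setminus\operatorname{int}V$, and let $B$ consist of the loops and $\partial\Omega$. Taking complements of open regular neighborhoods exchanges the sets between $A$ and $\Omega\setminus B$ with subsets of $\operatorname{int}V$ that contain the loops and the ball. By Alexander duality, $w\ne1$ forces $b_{d-2}>k$. If $w=1$, we obtain a set with $b_0=1$, $b_{d-2}=k$ and all other Betti numbers zero. ∎

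## 5. Extensions and Outlook

Our results concern binary segmentations with unary energies, the setting in which TopoSimp is optimal. We have not treated pairwise terms or multiple labels. Within this setting, robustness correctly prices components and cavities in every dimension. For handles in volumes it must be replaced by the genus $\gamma$, which is NP-hard to compute. In four dimensions there is no computable replacement.

Three questions are not settled here. The first is whether a fixed finite number of handles can be enforced in polynomial time. By Theorem 1(d), such an algorithm could not list the simplices of its output, and would need a compressed form such as normal coordinates. The second is the complexity, for $d\ge5$, of budgets that bound an intermediate Betti number but neither $b_1$ nor $b_{d-2}$. The third is to find the obstruction trees of Theorem 3 for specific planar properties, since our proof gives only their existence.

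## References

[1] I. Agol, J. Hass, and W. Thurston. The computational complexity of knot genus and spanning area. *Trans. Amer. Math. Soc.*, 358, 2006.

[2] D. Attali, U. Bauer, O. Devillers, M. Glisse, and A. Lieutier. Homological reconstruction and simplification in $\mathbb R^3$. *Comput. Geom.*, 48(8):606–621, 2015.

[3] U. Bauer, C. Lange, and M. Wardetzky. Optimal topological simplification of discrete functions on surfaces. *Discrete Comput. Geom.*, 47, 2012.

[4] P. Bendich, H. Edelsbrunner, D. Morozov, and A. Patel. The robustness of level sets. In *European Symposium on Algorithms*, 2010.

[5] V. V. Bludov and A. M. W. Glass. A finitely presented orderable group with insoluble word problem. *Bull. London Math. Soc.*, 44, 2012.

[6] C. Chen, D. Freedman, and C. H. Lampert. Enforcing topological constraints in random field image segmentation. In *CVPR*, 2011.

[7] M. W. Davis. Groups generated by reflections and aspherical manifolds not covered by Euclidean space. *Ann. of Math.*, 117, 1983.

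[8] A. N. Dranishnikov and D. Repovš. Embeddings up to homotopy type in Euclidean space. *Bull. Austral. Math. Soc.*, 47, 1993.

[9] P. Franek and M. Krčál. Robust satisfiability of systems of equations. *J. ACM*, 62, 2015.

[10] J. Hass, J. C. Lagarias, and N. Pippenger. The computational complexity of knot and link problems. *J. ACM*, 46, 1999.

[11] J. Hass, J. Snoeyink, and W. P. Thurston. The size of spanning disks for polygonal curves. *Discrete Comput. Geom.*, 29, 2003.

[12] W. Jaco and U. Oertel. An algorithm to decide if a 3-manifold is a Haken manifold. *Topology*, 23, 1984.

[13] J. B. Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. *Trans. Amer. Math. Soc.*, 95, 1960.

[14] M. Lackenby. The efficient certification of knottedness and Thurston norm. *Adv. Math.*, 387, 2021. arXiv:1604.00290.

[15] S. Matveev. *Algorithmic Topology and Classification of 3-Manifolds*. Springer, 2003.

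[16] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[17] D. Zeng, E. Chambers, D. Letscher, and T. Ju. To cut or to fill: a global optimization approach to topological simplification. *ACM Trans. Graph.*, 39, 2020.
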